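# Neural Random Forests Learn What Forests and Networks Cannot

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural random forest is an ensemble of regression trees that is rewritten as a neural network and then trained by gradient descent. We prove that this hybrid can be exponentially more powerful than either of its ingredients. In the version we study, axis-parallel trees are added one at a time, and all weights are retrained after each addition. When the directions irrelevant to prediction are Gaussian, this polynomial-time estimate competes with the conditional expectation of every additive function given the relevant directions. In particular, it is consistent in Gaussian single-index models with an arbitrary bounded link as soon as $n/d\to\infty$, provided one covariate stays correlated with the index. A similar result holds for multi-index models. We also exhibit a function that the estimate learns in polynomial time, whereas random forests need exponentially many leaves, boosted trees need superpolynomial total weight, and Gaussian-initialized networks need exponentially many noisy gradient steps.

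## 1 Introduction

Regression trees (Breiman et al., 1984) and random forests (Breiman, 2001) detect irregular effects of single variables, but their axis-parallel cuts represent linear combinations poorly. Neural networks represent linear combinations easily, but may fail to find them from a random start. Since a tree can be written as a network (Sethi, 1990), it is tempting to let trees choose the starting point and to let gradient descent move the cuts. This is the neural random forest of Biau, Scornet, and Welbl (2019). Their experiments support the idea, as do those of Lutz et al. (2023) and Wang et al. (2026).

The available theory does not explain the gain. Biau et al. prove consistency for a global minimizer of the empirical risk, in fixed dimension, by showing that the network can imitate its tree. For trees alone, Klusowski and Tian (2024) give an oracle inequality over additive functions. Oblique trees (Cattaneo et al., 2024; Zhan et al., 2022) and greedily grown networks (Barron, 1993; Bach, 2017) reach larger classes, but their guarantees presuppose that a nearly optimal oblique cut can be computed.

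For gradient descent, the standard benchmark is the Gaussian single-index model. There, the required sample size is a power of the dimension that depends on the link (Ben Arous et al., 2021; Bietti et al., 2022). This power can be arbitrarily large for all efficient statistical query algorithms (Damian et al., 2024). It is reduced by a warm start when the link is known (Ben Arous et al., 2021), by a spiked covariance (Mousavi-Hosseini et al., 2023b), and by sparsity when the link is a polynomial (Vural and Erdogdu, 2024).

Our objective is to show that trees and gradient descent remove each other's obstructions. Greedy splitting stalls when the residual is uncorrelated with every function of one coordinate. Gradient descent stalls at local minima. Either may happen far from the regression function. At a local minimum, however, the network ignores the Gaussian nuisance directions, and so does the residual. The residual then has the same correlation with a function $h$ as with the conditional expectation of $h$ given the relevant directions. A search over axis-parallel cuts therefore tests oblique functions that it never computes. If it finds nothing, these functions have already been fitted.

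The property of local minima just mentioned is due to Tsikouras et al. (2025), building on Mousavi-Hosseini et al. (2023a). They prove it for the population risk with isotropic inputs. It gives no prediction guarantee by itself, since a constant network also ignores the nuisance. We establish a finite-sample form and use it to reach the regression function.

Section 2 sets the framework. Section 3 describes the two training methods of Biau et al. and a sequential third one. In Section 4, we show that the original methods turn a small advantage of the trees into recovery of a single index, and we prove the oracle inequality for the sequential method. Section 5 separates this method from forests, boosting, and Gaussian-initialized networks. The technical proofs are collected in Section 6.

## 2 Trees, networks, and nuisance directions

We observe $n\ge d$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in\mathbb R^d\times[-1,1]$, and wish to estimate $r(x)=\mathbb E[Y|X=x]$. We write $P_n$ for the sample average, and $P$ for integration over $(X,Y)$ with the sample held fixed. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$, and $|\cdot|$ is the Euclidean norm. Put
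$$\delta=\sqrt{\frac{d\log(en/d)}{n}}\in(0,1].$$

### 2.1 The model

**Assumption 2.1.**

(i) The vector $X$ is centered. Its covariance $\Sigma$ has unit diagonal and satisfies $\Sigma\succeq\varsigma I$ for a known $\varsigma>0$. For some $\nu\ge1$, each coordinate $X^{(j)}$ has a density bounded by $\nu$, and $\mathbb E e^{u^\top X}\le e^{\nu^2u^\top\Sigma u/2}$ for all $u$.

(ii) For some unknown matrix $\Pi$, the vector $G=\Pi X$ is Gaussian, possibly degenerate, and is independent of $(S,Y)$, where $S=X-G$.

We call $S$ the signal and $G$ the nuisance. Note that $r(X)=\mathbb E[Y|S]$. Part (ii) always holds with $\Pi=0$, and the results are most informative when the nuisance is large. Here are two examples.

- *Index models.* Let $X$ be Gaussian, and let $Y$ be independent of $X$ given $B^\top X$. Take $S=\mathbb E[X|B^\top X]$.
- *Factor models.* Let $X=\Phi Z+\xi$, where $\Phi$ has full column rank and $\xi\sim\mathcal N(0,\Psi)$ is nondegenerate and independent of $(Z,Y)$. Whatever the law of $(Z,Y)$, part (ii) holds with $\Pi=I-\Phi(\Phi^\top\Psi^{-1}\Phi)^{-1}\Phi^\top\Psi^{-1}$.

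### 2.2 From a tree to a network

Let $\sigma_i(u)=\tanh(\gamma_iu)$ for $i=1,2$, applied coordinatewise. Our networks are
$$f_\theta(x)=F_\beta(Wx),\qquad F_\beta(z)=w_{\rm out}^\top\sigma_2\big(W_2\,\sigma_1(z+b_1)+b_2\big)+b_{\rm out},$$
with $\theta=(W,\beta)$ and $\beta=(b_1,W_2,b_2,w_{\rm out},b_{\rm out})$. We encode a tree $t$ with leaf values $v_k$ exactly as Biau et al. do.

**First hidden layer.** Each cut $x^{(j)}\ge\alpha$ gives a neuron with input $x^{(j)}-\alpha$.

**Second hidden layer.** Each leaf gives a neuron connected to the cuts on its path, with weight $+1$ for a right turn and $-1$ for a left turn. Its offset is $1/2$ minus the length of the path.

**Output layer.** The weights are $v_k/2$ and the offset is $\sum_kv_k/2$.

With sign activations, this network equals $t$, and all second-layer inputs have modulus at least $1/2$. We denote by $\tilde t$ the same network with activations $\sigma_1$ and $\sigma_2$.

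During training, all entries of $W$ are free, so the cuts may become oblique. The matrix $W_2$ may either keep its pattern of zeros or be fully connected.

### 2.3 Growing the trees

Fix integers $M\ge2$, $D\ge1$, and $K\ge D+1$. A tree is *admissible* if it has at most $K$ leaves, each containing at least $n/M$ observations. When it is fitted to responses $R_1,\dots,R_n$ by averaging in each leaf, its *gain* is
$$\Gamma(t)=P_nR^2-P_n(R-t)^2=P_nt^2.$$
An admissible tree is *$D$-greedy* if no admissible tree with at most $D$ cuts has a larger gain.

The main case is $D=1$. A CART tree with minimum leaf size $n/M$ is $1$-greedy as soon as its root examines all variables, whatever randomization is used below the root. For fixed $D>1$, a $D$-greedy tree can be found in polynomial time by exhaustive search.

Let $\mathscr H_D$ be the set of finite sums $h=\sum_kc_k\mathbf 1_{A_k}$, where each $A_k$ is an intersection of at most $D$ sets of the form $\{x^{(j)}\ge\alpha\}$ or $\{x^{(j)}<\alpha\}$. Let $V(h)$ be the infimum of $\sum_k|c_k|$ over these representations, so that $|h|\le V(h)$. The class $\mathscr H_1$ consists of the additive step functions.

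## 3 Neural forests

We train all weights on the criterion
$$J(\theta)=P_n\big(Y-f_\theta(X)\big)^2+2\lambda P_n|WX|^2+\lambda|\beta|^2,\tag{3.1}$$
where $0<\lambda\le1$. The penalty is a weight decay in which the first layer is measured on the scale of the data. A point $\theta$ is *$\varepsilon$-stationary* if $|\nabla J(\theta)|\le\varepsilon$ and $\nabla^2J(\theta)\succeq-\varepsilon I$.

Throughout, $\Lambda\ge2$ is an upper bound on $\gamma_1$, $\gamma_2$, $1/\lambda$, and the widths of both hidden layers. The letter $c$ denotes an absolute constant, $C$ a constant depending only on $\nu$, and $Q$ a quantity of the form $C\Lambda^c$. Their values may change from line to line, but **none of them depends on $n$, $d$, or $\Sigma$**.

We often use the following consequence of the chain rule. When $|\beta|$ is bounded by a polynomial in $\Lambda$, the map $(z,\beta)\mapsto F_\beta(z)$ and its derivatives up to order three are bounded by $Q$, uniformly in $z$.

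**Proposition 3.1.** *Let $\varepsilon,p\in(0,1]$. Started from a point where $J\le2$, the perturbed gradient descent of Section 6.1 returns a point with no larger value of $J$. This point is $\varepsilon$-stationary with probability at least $1-p$. The number of steps is polynomial in $\Lambda$, $d$, $\max_i|X_i|$, $1/\varepsilon$, and $\log(1/p)$.*

This is a variant of a theorem of Jin et al. (2017). From now on, *training* means running this algorithm with
$$\varepsilon=\lambda\delta\sqrt\varsigma\qquad\text{and}\qquad p=\delta/\Lambda.$$
Apart from the penalty and the choice of optimizer, the first two methods below are those of Biau et al.

**Method 1: Independent training.** Encode and train each tree separately, then average the results.

**Method 2: Joint training.** Place the encoded trees side by side under a common output, and train the whole network.

**Method 3: Sequential joint training.** Put $L=MK$ and choose
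$$\gamma_1=L^6,\qquad\gamma_2=L,\qquad\lambda=L^{-6},\qquad\Lambda=L^6.$$
Start from the empty network $f_\theta=0$, and repeat the following steps.

1. Grow a $D$-greedy tree $t$ on the residuals $Y_i-f_\theta(X_i)$.
2. Append its neurons to the network and add the two output offsets. The resulting parameter $\theta\oplus t$ computes $f_\theta+\tilde t$.
3. If $J(\theta\oplus t)>J(\theta)-1/M$, discard $t$ and stop. Otherwise, train the whole network from $\theta\oplus t$, and call the result $\theta$.

The estimate $r_n$ is the final $f_\theta$, truncated to $[-1,1]$. Since $J$ is nonnegative and initially at most $1$, at most $M$ trees are accepted. For fixed $D$, the expected running time is thus polynomial in $n$, $M$, $K$, and $1/\varsigma$.

**Remark 3.1.** Without the training in step 3, this is essentially tree boosting (Friedman, 2001). The trees only use the original coordinates, so every oblique cut of the final network is produced by gradient descent.

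## 4 Some theory

### 4.1 What training achieves

Our first result applies to the trained networks of all three methods.

**Theorem 4.1 (Alignment).** *Under Assumption 2.1, with probability at least $1-C\delta$, every $\varepsilon$-stationary $\theta$ with $J(\theta)\le2$ has the following properties.*

*(i) $P|WG|^2\le Q\delta^2$.*

*(ii) Suppose that $S$ is a fixed nonzero vector times a single index $u^\top X$, and that $J(\theta)\le P_n(Y-P_nY)^2-\kappa$ for some $\kappa>0$. Then the row $w$ of $W$ that maximizes $P_n(w^\top X)^2$ satisfies*
$$1-\operatorname{Corr}^2(w^\top X,u^\top X)\le\frac Q{\kappa^2}\cdot\frac{d\log(en/d)}n.$$

Training does not increase $J$, so the hypothesis on $J$ in (ii) can be checked on the initial forest. An advantage over the constant predictor is then enough to recover the index at the parametric rate, up to a logarithm.

### 4.2 An oracle inequality

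We now state the main result.

**Theorem 4.2 (Oracle inequality).** *Under Assumption 2.1, for every $h\in\mathscr H_D$, the estimate of Method 3 satisfies*
$$\|r_n-r\|^2\le\big\|r-\mathbb E[h(X)|S]\big\|^2+C\big(1+V(h)\big)\Big(\sqrt{D/M}+(MK)^c\delta\Big)\tag{4.1}$$
*with probability at least $1-C\delta$. The same bound holds for $\mathbb E\|r_n-r\|^2$.*

In the oracle inequality for CART of Klusowski and Tian (2024), the approximation term is $\|r-h\|^2$ with $h$ additive. Since $r$ is a function of $S$, the approximation term in (4.1) is never larger. It can be much smaller: $\mathbb E[h(X)|S]$ may involve all coordinates and interactions of all orders even when $h$ involves one coordinate. The price is that the remainder depends on $d/n$ rather than on $(\log d)/n$.

**Corollary 4.1 (Index models).** *Fix $q\ge1$ and a measurable $g:\mathbb R^q\to[-1,1]$. For each $n$, let $X$ be Gaussian in dimension $d=d_n$ and satisfy Assumption 2.1(i). Let $Z=B^\top X$ be standard Gaussian in $\mathbb R^q$, and let $Y$ be independent of $X$ given $Z$, with $\mathbb E[Y|Z]=g(Z)$. Put $a_j=\operatorname{Cov}(X^{(j)},Z)$, and assume one of the following.*

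*(i) $D=q$, and some $q$ of the $a_j$ form a matrix whose smallest singular value stays bounded away from zero.*

*(ii) $D=1$, $d\to\infty$, each $a_j$ converges, and no nonzero homogeneous polynomial vanishes at all the limits.*

*If $n/d\to\infty$, $K$ is fixed, and $M\to\infty$ slowly enough that $M^c\delta\to0$, then $\mathbb E\|r_n-r\|^2\to0$.*

For $q=1$, condition (i) only asks that one covariate remain correlated with the index. The link is unknown and need not be smooth or monotone, any number of its Hermite coefficients may vanish, and the index need not be sparse. The trees may be CART stumps, in which case consistency is entirely due to aggregation.

**Remark 4.1.** The first round of Method 3 is the original procedure applied to one tree. In case (i) with $q=1$, suppose that $\mathbb EY=0$ and $\|r\|>0$. For a large fixed $M$ and the function $h$ of Section 6.5, the right-hand side of (4.1) is eventually smaller than $\|r\|^2$. Hence the first tree is accepted with probability tending to one. As $P_nY\to0$ in probability, Theorem 4.1(ii) applies with $\kappa=1/(2M)$. A single trained tree therefore recovers the index with squared error $O_{\mathbb P}(\delta^2)$.

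### 4.3 Proof of Theorem 4.1

Let $\nabla\ell$ and $\nabla^2\ell$ be the gradient and Hessian of $z\mapsto(Y-F_\beta(z))^2$ at $z=WX$. Sampling errors are handled by the next proposition.

**Proposition 4.1.** *Fix a measurable $h$ with $|h|\le1$. Under Assumption 2.1, the following hold with probability at least $1-C\delta$.*

*(a) $\|\Sigma^{-1/2}(P_nXX^\top)\Sigma^{-1/2}-I\|_{\rm op}\le\min(C\delta,1/2)$.*

*(b) $|(P_n-P)\mathbf 1_{X^{(j)}\in I}|\le2\delta$ for all $j$ and all intervals $I$.*

*(c) $|(P_n-P)\varphi|\le Q\delta$ whenever $\varphi$ is one of*
$$(Y-f_\theta)f_\theta,\qquad(Y-f_\theta)h,\qquad v^\top\nabla^2\ell\,v,\qquad(UX)^\top\nabla\ell,$$
*uniformly over $J(\theta)\le2$, unit vectors $v$, and matrices $U$ with $P|UX|^2\le1$.*

We work on this event. Put $s^2=P|WG|^2$ and assume $s>0$. By (a) and (3.1),
$$s^2\le P|WX|^2\le2P_n|WX|^2\le2\Lambda.$$
Let $U=W\Pi/s$. The covariance $\Omega$ of $UX=WG/s$ has trace one, so $\|U\|_F\le\varsigma^{-1/2}$. Moreover, $P[(UX)^\top WX]=s$. Differentiating $J$ with respect to $W$ in the direction $U$, and using (a) and (c), we get
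$$\delta\ge\varepsilon\|U\|_F\ge P_n[(UX)^\top\nabla\ell]+4\lambda P_n[(UX)^\top WX]\ge P[(UX)^\top\nabla\ell]+4\lambda s-Q\delta.\tag{4.2}$$

We now follow the argument of Tsikouras et al. (2025). Given $(S,Y)$, the vector $WX$ is Gaussian with mean $WS$ and covariance $s^2\Omega$. Gaussian integration by parts gives
$$P[(UX)^\top\nabla\ell]=s\operatorname{tr}\big(\Omega\,P\nabla^2\ell\big).$$
The function $F_\beta(z)$ depends on $z$ and $b_1$ only through their sum. The Hessian of $J$ with respect to $b_1$ is therefore $P_n\nabla^2\ell+2\lambda I$. Since $\varepsilon\le\lambda$, stationarity and (c) yield
$$P\nabla^2\ell\succeq-(3\lambda+Q\delta)I.$$
Inserting this in (4.2), we obtain $\lambda s\le Q\delta(1+s)\le Q\delta$. As $1/\lambda\le\Lambda$, this proves (i).

For (ii), let $\hat\sigma^2\le1$ be the empirical variance of $Y$. In $L^2(P_n)$, the constant $F_\beta(0)$ is at distance at least $\hat\sigma$ from $Y$, while $f_\theta$ is at distance at most $\sqrt{\hat\sigma^2-\kappa}$. Thus
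$$\kappa^2/4\le P_n\big(f_\theta-F_\beta(0)\big)^2\le Q\,P_n|WX|^2.$$
There are at most $\Lambda$ rows, so (a) gives $P(w^\top X)^2\ge\kappa^2/Q$. Finally,
$$1-\operatorname{Corr}^2(w^\top X,u^\top X)=\frac{P(w^\top G)^2}{P(w^\top X)^2},$$
and (i) concludes the proof. ∎

### 4.4 Proof of Theorem 4.2

We need two more facts. The first says that encoding a tree preserves its gain. The second says that a small gain forces small correlations.

**Proposition 4.2.** *Use the parameters of Method 3. Assume that (a) and (b) of Proposition 4.1 hold, that $\delta\le L^{-5}$, and that $L\ge L_0(\nu)$. If $J(\theta)\le1$ and $t$ is an admissible tree fitted to the residuals of $f_\theta$, then*
$$J(\theta\oplus t)\le J(\theta)-\Gamma(t)+1/M.$$

**Proposition 4.3.** *If $P_nR^2\le1$ and $t$ is $D$-greedy for $R$, then for all $h\in\mathscr H_D$,*
$$|P_n(Rh)|\le V(h)\big(\sqrt{\Gamma(t)}+\sqrt{D/M}\big).$$

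Since $\|r_n-r\|^2\le4$, inequality (4.1) is trivial, for suitable constants, unless $\delta\le L^{-5}$ and $L\ge L_0$. We assume both, and write $V=V(h)$.

Consider the event on which Proposition 4.1 holds for $h/(1+V)$ and every training run returns an $\varepsilon$-stationary point. Its probability is at least $1-C\delta$. Let $f=f_\theta$ be the final network before truncation. We derive three inequalities.

**The trees have stopped.** By the stopping rule and Proposition 4.2, the discarded tree has gain at most $2/M$. Propositions 4.1(c) and 4.3 then give
$$\langle r-f,h\rangle=P[(Y-f)h]\le3V\sqrt{D/M}+Q(1+V)\delta.\tag{4.3}$$

**The output layer is stationary.** Differentiate $J$ in the direction $(w_{\rm out},b_{\rm out})$, whose norm is at most $\lambda^{-1/2}$. The derivative of the penalty is nonnegative, so $-2P_n[(Y-f)f]\le\varepsilon\lambda^{-1/2}\le\delta$. By Proposition 4.1(c),
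$$-\langle r-f,f\rangle\le Q\delta.\tag{4.4}$$

**The first layer is aligned.** Put $\bar h=\mathbb E[h(X)|S]$. The difference $h-\bar h$ is orthogonal to all square integrable functions of $S$, including $r(X)$ and $f(S)$. Since $|f(X)-f(S)|\le Q|WG|$, Theorem 4.1(i) gives
$$\langle r-f,\bar h-h\rangle=P\big[(f(X)-f(S))(h-\bar h)\big]\le QV\delta.\tag{4.5}$$

If no tree was accepted, then $f=0$, and (4.4) and (4.5) hold trivially.

Now decompose
$$\|r-f\|^2=\langle r-f,r-\bar h\rangle+\langle r-f,\bar h-h\rangle+\langle r-f,h\rangle-\langle r-f,f\rangle.$$
The first term is at most $\frac12\|r-f\|^2+\frac12\|r-\bar h\|^2$. Hence, by (4.3)–(4.5),
$$\|r-f\|^2\le\|r-\bar h\|^2+6V\sqrt{D/M}+Q(1+V)\delta.$$
Truncation can only reduce the error, and $Q=C(MK)^c$. This proves (4.1). The complementary event adds at most $4C\delta$ to the expectation. ∎

## 5 Comparison with forests and networks

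Biau et al. compare their estimates experimentally with forests, additive tree ensembles, and networks with Gaussian initial weights. We now compare Method 3 with these three families on one problem. Let $X\sim\mathcal N(0,I_d)$, and let $Y\in\{-1,1\}$ have regression function
$$r(x)=\frac12\sin\Big(6\sqrt d\,x^{(1)}+\sqrt{\frac{\log d}{d-1}}\sum_{j=2}^dx^{(j)}\Big)=:\frac12\sin(w^\top x).\tag{5.1}$$
The zero estimate has error $\|r\|^2\to1/8$. We say that an estimate $f$ *fails* if $\mathbb E\|f-r\|^2\ge1/8-o(1)$ as $d\to\infty$.

By a *Gaussian-initialized network* we mean a predictor $F_\beta(Wx)$ of any depth and width, with any activations. The entries of $W$ start as i.i.d. centered Gaussians, independent of $\beta$. The network is trained by
$$\theta_{t+1}=\theta_t-\eta_t\big(Pg(\theta_t;X,Y)+\tau\zeta_t\big),\qquad0\le t<T.\tag{5.2}$$
Here $g$ is the gradient in $\theta$ of any loss of the form $\psi(Wx,\beta,y)$, clipped to norm at most one. The $\eta_t>0$ are deterministic, and the $\zeta_t$ are independent standard Gaussian vectors. This is the usual model of gradients known to precision $\tau$ (Abbe and Boix-Adserà, 2022).

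**Theorem 5.1 (Separation).** *For the problem (5.1), the following hold as $d\to\infty$.*

*(i) Method 3 with CART stumps, $M=d^3$, and $n=d^{c'}$ for an absolute integer $c'$ runs in expected polynomial time and satisfies $\mathbb E\|r_n-r\|^2\le C\sqrt{(\log d)/d}$.*

*(ii) Every average of axis-parallel trees, each with at most $2^{d/4}$ leaves and values in $[-1,1]$, fails.*

*(iii) Every combination $\sum_kc_k\mathbf 1_{A_k}$ of axis-parallel boxes with $\sum_k|c_k|\le d^{(\log d)/6}$ fails.*

*(iv) Every Gaussian-initialized network with $T\le e^{d/32}$ and $\tau\ge e^{-d/32}$ fails.*

Statements (ii) and (iii) hold even if the trees are built with full knowledge of $r$. Statement (iii) covers boosted and Bayesian ensembles with polynomially many leaves and polynomially bounded leaf values. Growing trees on residuals is therefore not enough to obtain (i).

**Remark 5.1.** Exact finite-sample gradient methods are covered under a lattice assumption, by the argument of Song et al. (2021). Let $w'$ be uniform on the sphere of radius $|w|$, and let $\xi\sim\mathcal N(0,2\log2)$. Consider distinguishing samples $(X,A)$ with $A=w'^\top X+\xi\bmod2\pi$ from samples in which $A$ is uniform and independent of $X$. This is the continuous LWE problem with frequency $|w|/\sqrt{2\pi}\ge2\sqrt d$ and noise parameter $\sqrt{(\log2)/\pi}$. Bruna et al. (2021) show that a polynomial-time distinguisher would give a polynomial-time quantum algorithm approximating worst-case lattice problems within polynomial factors.

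Draw $Y=\pm1$ with mean $\sin A$. The regression function is $\frac12\sin(w'^\top x)$ in the first case and zero in the second. Suppose that a rotation-equivariant polynomial-time algorithm has risk at most $1/8-\kappa$ on (5.1), for a fixed $\kappa>0$, and let $f$ be its truncated output. On a fresh observation, $Yf(X)$ has mean at least $\kappa/2-o(1)$ in the first case and zero in the second. This gives a distinguisher.

**Remark 5.2.** Our results have several limits. The prediction guarantees concern Method 3, and for Methods 1 and 2 we prove only Theorem 4.1. The polynomial exponents are large and have not been optimized. The proof of alignment uses the Gaussian law of the nuisance. Finally, the lower bounds for networks rest on rotation invariance, so they do not cover sparse initializations or coordinatewise optimizers such as Adam.

## 6 Some technical results

### 6.1 Proof of Proposition 3.1

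We use the coupling argument of Jin et al. (2017). Within distance one of $\{J\le3\}$, the first three derivatives of $J$ are bounded by $H=Q(1+\max_i|X_i|)^3\ge1$. Take an integer $T\ge H/\varepsilon$, and put $\Delta=1/(144T^3)$.

An *epoch* from $\theta$ draws $\xi$ uniformly in the ball of radius $\Delta/H$, sets $\theta_0=\theta+\xi$, and performs $T$ steps $\theta_{t+1}=\theta_t-\nabla J(\theta_t)/H$. If $J(\theta_T)\le J(\theta)-\Delta$, a new epoch starts from $\theta_T$. Otherwise we call $\xi$ *bad* and return $\theta$. There are at most $2/\Delta+1$ epochs.

We have $J(\theta_0)\le J(\theta)+\Delta\le3$. By induction, each step has length at most one and decreases $J$ by at least $H|\theta_{t+1}-\theta_t|^2/2$. If $\xi$ is bad, the total decrease is less than $2\Delta$. Consequently,
$$|\theta_t-\theta|\le\Delta+2\sqrt{T\Delta}\le\frac1{3T}\quad(t\le T),\qquad|\nabla J(\theta)|\le2\sqrt{H\Delta}+\Delta\le\varepsilon.$$

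Suppose that $\theta$ is not $\varepsilon$-stationary and that a bad $\xi$ exists. Then the smallest eigenvalue of $\nabla^2J(\theta)$ is below $-\varepsilon$. Let $v$ be a corresponding unit eigenvector. The matrix $B=I-\nabla^2J(\theta)/H$ has norm $\rho\ge1+\varepsilon/H$, and $Bv=\rho v$.

Consider two bad perturbations that differ by $\mu v$, with $\mu>0$. The difference $y_t$ of their trajectories satisfies $y_{t+1}=(B-E_t)y_t$, where $\|E_t\|_{\rm op}\le1/(3T)$. Expanding the product gives
$$|y_T-\mu\rho^Tv|\le\mu\big[(\rho+\tfrac1{3T})^T-\rho^T\big]\le\mu\rho^T/2.$$
Since $|y_T|\le1$, we obtain $\mu\le2e^{-\varepsilon T/(2H)}$.

The bad set thus meets each line parallel to $v$ in a set of at most this length. If there are $m$ parameters, its probability is at most $2\sqrt m\,(H/\Delta)e^{-\varepsilon T/(2H)}$. Summing over epochs bounds the failure probability by $C\sqrt m\,HT^6e^{-\varepsilon T/(2H)}$. This is at most $p$ for some $T$ of the announced polynomial size. ∎

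### 6.2 Proof of Proposition 4.1

We may assume that $\delta$ is smaller than a constant depending on $\nu$, since otherwise the statement is vacuous. Observe that $e^{-n\delta^2}\le e^{-d}\delta^2$.

By Vershynin (2018, Theorem 4.6.1), the operator norm in (a) is at most $C\max(u,u^2)$, with $u=(\sqrt d+t)/\sqrt n$, outside an event of probability $2e^{-t^2}$. Taking $t^2=n\delta^2$ gives (a). By the Dvoretzky–Kiefer–Wolfowitz inequality, (b) fails with probability at most $2de^{-2n\delta^2}\le C\delta$.

For (c), pad all networks with zero weights so that they share one architecture. On (a), the condition $J(\theta)\le2$ implies $|\beta|^2\le2\Lambda$ and $\|W\Sigma^{1/2}\|_F^2\le2\Lambda$. The parameter $(W\Sigma^{1/2},U\Sigma^{1/2},\beta,v)$ therefore lies in a deterministic set of radius $Q$ and dimension at most $Qd$. This set has a $\delta$-net whose log-cardinality is at most $Qd\log(3Q/\delta)\le Qn\delta^2$.

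Each function $\varphi$ satisfies $|\varphi|\le Q(1+|UX|)$. The variable $|UX|$ has sub-Gaussian norm at most $C$, because the sub-exponential norms of the squared coordinates of $UX$ sum to at most $C$. Hoeffding's inequality and a union bound give $|(P_n-P)\varphi|\le Q\delta$ on the net, outside an event of probability $2e^{-n\delta^2}$.

For two parameter values, the derivative bounds on $F$ give
$$|\varphi-\varphi'|\le Q(1+|UX|)\big(|(W-W')X|+|(U-U')X|+|\beta-\beta'|+|v-v'|\big).$$
If the parameters are within distance $\delta$, then (a) and the Cauchy–Schwarz inequality bound both $P_n|\varphi-\varphi'|$ and $P|\varphi-\varphi'|$ by $Q\delta$. The estimate thus extends from the net to all parameters. ∎

### 6.3 Proof of Proposition 4.2

Let $R=Y-f_\theta(X)$. Since $P_nt^2\le P_nR^2\le1$ and each leaf has empirical mass at least $1/M$,
$$\sum_kv_k^2\le M,\qquad\sum_k|v_k|\le\sqrt L.$$
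For each cut $(j,\alpha)$, at least $n/M$ observations satisfy $|X_i^{(j)}|\ge|\alpha|$. As $P_n(X^{(j)})^2\le2$, we get $\alpha^2\le2M$.

**The penalty.** The new entries of $W$, $b_1$, $W_2$, $b_2$, and $w_{\rm out}$ add at most
$$\lambda(4K+2MK+K^2+K^3+M)\le CL^{-3}.$$
The output offset has modulus at most $\lambda^{-1/2}$ and changes by at most $\sqrt L/2$. This adds at most $\sqrt{\lambda L}+\lambda L/4\le CL^{-5/2}$.

**The fit.** We use the inequality $|\tanh(\gamma u)-\operatorname{sign}u|\le2e^{-2\gamma|u|}$. Let $x$ be at distance at least $L^{-5}$ from all cutting hyperplanes. Smoothing changes each second-layer input by at most $2Ke^{-2L}\le1/4$. These inputs keep their signs and have modulus at least $1/4$, so
$$|\tilde t(x)-t(x)|\le\sqrt L\,e^{-L/2}.$$
At all other points, $|\tilde t-t|\le\sqrt L$. By (b), those points have empirical mass at most $K(2\nu L^{-5}+2\delta)\le CL^{-4}$. Hence $P_n(\tilde t-t)^2\le CL^{-3}$. Since $P_n(R-t)^2\le1$, it follows that
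$$P_n(R-\tilde t)^2\le P_nR^2-\Gamma(t)+CL^{-3/2}.$$

The total cost is at most $CL^{-3/2}$, which is less than $1/M$ for $L\ge L_0$. ∎

### 6.4 Proof of Proposition 4.3

It suffices to treat $h=\mathbf 1_A$, where $A$ is an intersection of at most $D$ axis-parallel half-spaces. Start from the cell $A'=\mathbb R^d$, and examine the half-spaces $H$ in turn.

- If $A'\setminus H$ contains fewer than $n/M$ observations, skip $H$.
- Otherwise, if $A'\cap H$ contains fewer than $n/M$ observations, so does $A$. Then $|P_n(R\mathbf 1_A)|\le M^{-1/2}$, and we are done.
- Otherwise, cut $A'$ along $H$ and continue with $A'\cap H$.

At the end, $A'\supseteq A$ is a leaf of an admissible tree with at most $D$ cuts, and $P_n\mathbf 1_{A'\setminus A}\le D/M$. The gain of this tree is at least $(P_nR\mathbf 1_{A'})^2$ and at most $\Gamma(t)$. The Cauchy–Schwarz inequality on $A'\setminus A$ finishes the proof. ∎

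### 6.5 Proof of Corollary 4.1

Assumption 2.1 holds with $\nu=1$ and $S=\mathbb E[X|Z]$, which generates the same $\sigma$-field as $Z$. By Theorem 4.2, it suffices to find, for each accuracy, a function $h\in\mathscr H_D$ such that $\mathbb E[h(X)|Z]$ approximates $g(Z)$ in $L^2$ for all large $n$, with $V(h)$ bounded in $n$.

**Case (i).** Write the vector of the $q$ selected covariates as $X'=AZ+\zeta$. Here $\zeta$ is Gaussian, independent of $Z$, and has covariance at most $qI$. For $\omega\in\mathbb R^q$ and $u=A^{-\top}\omega$,
$$\mathbb E[\cos(u^\top X'+\phi)|Z]=e^{-\operatorname{Var}(u^\top\zeta)/2}\cos(\omega^\top Z+\phi).$$
Finite combinations of these cosines are dense in Gaussian $L^2$, and $A^{-1}$ is bounded. We therefore obtain a function $h_0$ of $X'$ whose conditional expectation approximates $g(Z)$, and whose supremum and Lipschitz constant are bounded in $n$.

Approximate $h_0$ in $L^2$ by a step function on a fixed grid in a large cube. The approximation is uniform in $n$, because the coordinates of $X'$ are standard Gaussian. The indicator of each grid cell is a signed sum of $2^q$ indicators of orthants. The step function thus belongs to $\mathscr H_q$, with bounded $V$.

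**Case (ii).** Let $\mathrm{He}_k$ denote the Hermite polynomials, and $\mathbf{He}_k$ the Hermite tensors on $\mathbb R^q$. Expanding the identity
$$\mathbb E\big[e^{tX^{(j)}-t^2/2}\,\big|\,Z\big]=e^{ta_j^\top Z-t^2|a_j|^2/2}$$
in powers of $t$ gives $\mathbb E[\mathrm{He}_k(X^{(j)})|Z]=a_j^{\otimes k}\cdot\mathbf{He}_k(Z)$.

By assumption, the $k$-th tensor powers of the limits of the $a_j$ span the symmetric tensors of order $k$. Every polynomial in $Z$ is therefore the $L^2$ limit of $\mathbb E[h_0(X)|Z]$ for some fixed finite sum $h_0=\sum_{j,k}c_{jk}\mathrm{He}_k(x^{(j)})$. Polynomials are dense in Gaussian $L^2$, and each $\mathrm{He}_k$ can be approximated by a fixed step function. ∎

### 6.6 Proof of Theorem 5.1

Put $\omega=6\sqrt d$, $a=\sqrt{\log d}$, and $s=a/\sqrt{d-1}$, so that $|w|^2=\omega^2+a^2$. We take $d$ large, and denote by $N$ a standard Gaussian variable.

**Statement (i).** Take $S=ww^\top X/|w|^2$. Given $S$, the variable $X^{(1)}$ is Gaussian with mean $\omega w^\top X/|w|^2$ and variance $a^2/|w|^2$. Set
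$$u=|w|^2/\omega\le7\sqrt d,\qquad\alpha=\tfrac12e^{a^2|w|^2/(2\omega^2)}\le\sqrt d.$$
Then $\mathbb E[\alpha\sin(uX^{(1)})|S]=r(X)$.

Restrict $\alpha\sin(ux^{(1)})$ to $|x^{(1)}|\le2a$, and extend it continuously by constants. The squared $L^2$ error is at most $8/d$, and the total variation is at most $4a\alpha u$. Discretizing gives $h\in\mathscr H_1$ with
$$\|r-\mathbb E[h(X)|S]\|^2\le C/d,\qquad V(h)\le Cd\sqrt{\log d}.$$
Apply Theorem 4.2 with $D=1$, $K=2$, and $M=d^3$, choosing $c'$ so that $(2M)^c\delta\le d^{-3/2}$.

**Statement (ii).** Let $I$ be an interval with $\mathbb P(N\in I)\ge1/2$. Let $N'$ and $N''$ be independent, each distributed as $N$ given $N\in I$. Their density is at most twice the Gaussian density, so
$$\mathbb P(|N'-N''|<1/4)\le0.4,\qquad\mathbb P(|N'-N''|>4)\le0.2.$$
Since $s\le1/2$ and $1-\cos x\ge x^2/4$ for $|x|\le2$,
$$|\mathbb Ee^{isN'}|^2=\mathbb E\cos\big(s(N'-N'')\big)\le1-s^2/160.$$

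Let $A=\prod_jI_j$ be a box with $P(A)\ge2^{-(d-1)/2}$. At least $(d-1)/2$ of the intervals $I_2,\dots,I_d$ have probability at least $1/2$. By independence of the coordinates,
$$|\langle r,\mathbf 1_A\rangle|\le P(A)\,e^{-s^2(d-1)/640}=P(A)\,d^{-1/640}.$$
In a tree with at most $2^{d/4}$ leaves, the remaining leaves have total probability at most $2^{1/2-d/4}$. Hence $\langle r,t\rangle=o(1)$, uniformly over the trees in the statement. The same holds for any average $f$ of them, and $\|f-r\|^2\ge\|r\|^2-2\langle r,f\rangle$.

**Statement (iii).** For complex $z$ with $|z|\le1/(6a)$, put $e_z=e^{zN-z^2/2}$, which has mean one. On the event $\{|N|\le3a\}$ we have $|e_z-1|\le1$. By the Cauchy–Schwarz inequality,
$$\mathbb E\big[|e_z-1|\mathbf 1_{|N|>3a}\big]\le Cd^{-9/4}\le1/d.$$
Therefore, for every interval $I$,
$$|\mathbb E[e_z\mathbf 1_{N\in I}]|=\big|\mathbb P(N\in I)-\mathbb E[(e_z-1)\mathbf 1_{N\notin I}]\big|\le1+1/d.$$

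Let $Z=(d-1)^{-1/2}\sum_{j\ge2}X^{(j)}$ and $\rho=\sqrt{d-1}/(6a)$. For a box $A$, the entire function
$$z\mapsto P\big[e^{i\omega X^{(1)}}e^{zZ-z^2/2}\mathbf 1_A\big]$$
factorizes over the coordinates. Its modulus is thus at most $e$ on $|z|\le\rho$, and Cauchy's estimates give
$$\frac1{k!}\big|P[e^{i\omega X^{(1)}}\mathrm{He}_k(Z)\mathbf 1_A]\big|\le e\rho^{-k}.\tag{6.1}$$

Now expand, in $L^2$,
$$r(X)=\frac12\operatorname{Im}\Big(e^{i\omega X^{(1)}}e^{-a^2/2}\sum_{k\ge0}\frac{(ia)^k}{k!}\mathrm{He}_k(Z)\Big).$$
Write $r=r_-+r_+$, where $r_-$ collects the terms with $k<a^2/2$. Orthogonality and the Poisson lower tail bound give
$$\|r_-\|^2\le e^{-a^2}\sum_{k<a^2/2}\frac{a^{2k}}{k!}\le d^{-1/8}.$$
Since $a/\rho\le d^{-2/5}$, inequality (6.1) gives $|\langle r_+,\mathbf 1_A\rangle|\le e\,d^{-(\log d)/5}$. For any combination $f$ as in the statement, we conclude that
$$\|f-r\|^2\ge\|r\|^2-\|r_-\|^2-2|\langle r_+,f\rangle|\ge\|r\|^2-d^{-1/8}-2e\,d^{-(\log d)/30}.$$

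**Statement (iv).** We follow the symmetry argument of Shamir (2018) and Abbe and Boix-Adserà (2022). Write $r_w(x)=\frac12\sin(w^\top x)$. For orthogonal $O$, the substitution $(x,w,W)\mapsto(Ox,Ow,WO^\top)$ preserves the input law, the initialization, and the dynamics (5.2). The expected error therefore depends on $w$ only through $|w|$, and we may take $w$ uniform on its sphere.

For $w$ and $w'$ on this sphere,
$$\langle r_w,r_{w'}\rangle=\tfrac18\big(e^{-|w-w'|^2/2}-e^{-|w+w'|^2/2}\big).$$
The cosine of their angle exceeds $1/2$ in modulus with probability at most $2e^{-d/8}$. Otherwise, $|w\pm w'|^2\ge|w|^2\ge36d$. Thus $\mathbb E_{w'}|\langle r_w,r_{w'}\rangle|\le\chi:=e^{-d/8}$. Schur's test, applied to this Gram kernel, yields
$$\mathbb E_w\langle r_w,\varphi\rangle^2\le\chi\|\varphi\|^2\qquad\text{for all }\varphi\in L^2.\tag{6.2}$$

Compare (5.2) with the null dynamics, in which $Y$ is an independent random sign. At a given $\theta$, the two mean gradients differ by $P[r_w\bar g]$, where $\bar g=\frac12\big(g(\theta;\cdot,1)-g(\theta;\cdot,-1)\big)$ has norm at most one. Applying (6.2) to each coordinate gives $\mathbb E_w|P[r_w\bar g]|^2\le\chi$.

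The null trajectory does not depend on $w$. By the chain rule, its Kullback–Leibler divergence with respect to the true trajectory has average at most $T\chi/(2\tau^2)$. By Pinsker's inequality, the average total variation distance is at most
$$\frac{\sqrt{T\chi}}{2\tau}\le e^{-d/64}.$$

Finally, every nonzero $f\in L^2$ satisfies
$$\|r_w\|^2-\|r_w-f\|^2\le\frac{\langle r_w,f\rangle^2}{\|f\|^2}\in[0,1].$$
If $f=0$ or $f\notin L^2$, the same holds with the ratio set to zero. For the output of the null dynamics, the ratio has mean at most $\chi$, by (6.2). For the true output, we therefore have $\mathbb E\|f-r\|^2\ge\|r\|^2-\chi-e^{-d/64}$. ∎
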